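# Selecting Influential Users from a Stream of Actions: Near-Tight One-Pass Space Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STRIP algorithms of Kutzkov, Bifet, Bonchi and Gionis learn the influence probabilities of a network of $n$ users in one pass over a stream of actions. In near-linear space they estimate every probability above a constant threshold. A main reason to learn these probabilities is to select seeds for a cascade. We determine how much memory seed selection requires, in the independent cascade model with the same Jaccard probabilities.

We prove that selecting one seed within a factor $\sqrt n$ of the best requires $n^{3/2-o(1)}$ bits in one pass. With $n\,\mathrm{polylog}\,n$ bits, no one-pass algorithm improves on the trivial factor $n$ by more than a polylogarithmic factor. Both bounds hold on the complete network, even if each user performs at most one action per propagation window.

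The exponent $3/2$ is optimal. Suppose that no user repeats an action or performs more than $L$ actions per window. Then, on every network, $\tilde O(n\min\{n,\sqrt n+L\})$ bits suffice to select a seed within any constant factor above 1. For every $L$ this is tight in the worst case, up to polylogarithmic factors. The upper bound counts the memory kept during the stream, and its final computation takes exponential time.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Influence maximization, Data streams, Space lower bounds, Min-wise hashing.

## 1. INTRODUCTION

A social network produces a continuous log of who did what and when. Viral marketing uses this log in two steps. It first learns how strongly each user influences each follower, and then selects the users from whom a cascade would spread furthest.

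Kutzkov et al. [10] showed that much of the first step can be done in one pass with little memory. Their linear-space algorithm keeps a small min-wise sample for each user and estimates all influence probabilities above a threshold. For a constant threshold, its space is within logarithmic factors of their $\Omega(n)$ lower bound.

The guarantee says nothing about weak edges, and most edges are weak. In the Twitter network of [10], fewer than 6% of the edges reach the threshold 0.05 used in the experiments. Many weak edges can together carry a cascade. It is therefore natural to ask whether a better summary of about the same size could support the second step.

We show that none can, and we find the size that is needed. When the actions of one propagation window fit in memory, it is about $\sqrt n$ bits per user. This lies halfway, in the exponent, between the sketch per user and the counter per edge considered in [10]. The exponent is the same for a nearly optimal seed and for a seed that is worse by a factor $\sqrt n$.

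**Paper contributions and roadmap.** We work in the landmark model, with one pass and no repeated actions. Let $L$ bound the number of actions of a user within one propagation window. For a single seed, our results are the following.

- On the complete network, a $\sqrt n$-approximation needs $n^{3/2-o(1)}$ bits, even for $L=1$. With $O(n\log^c n)$ bits, the ratio $n/\log^{c+3}n$ is already out of reach (Section 4).
- On the same network, a constant-factor approximation needs $\tilde\Omega(n\min\{L,n\})$ bits (Section 4). For $L\le n$, this is the size of the buffer of recent actions kept by the superlinear algorithm of [10].
- On every network, $\tilde O(n\min\{n,\sqrt n+L\})$ bits give a $(1+\varepsilon)$-approximation for every constant $\varepsilon>0$ (Section 5). The guarantee is for the exact probabilities and for cascades of any depth. The final computation takes exponential time, so the role of this result is to show that the lower bounds are nearly tight.

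The theorems also cover $k$ seeds. Section 2 reviews earlier work, Section 3 defines the model, and Section 6 lists open questions.

## 2. BACKGROUND AND RELATED WORK

**Learning influence probabilities.** The Jaccard definition of influence is due to Goyal et al. [7], and its streaming study to Kutzkov et al. [10]. Pagh et al. [13] proved that $b$-bit min-wise hashing is space-optimal for estimating the intersection of two sets. The lower bounds of [10, 13] concern the values on individual edges. They leave open whether a good seed can be found without learning those values.

**Influence maximization.** Kempe et al. [9] formulated the problem. Borgs et al. [5] introduced the reverse-search method for it, and Seddighin [15] and Zhang [17] recently obtained almost linear running times. These algorithms receive the probabilities as input. Sadeh et al. [14] bound the number of simulations needed to select seeds. They also observe that a few full simulations can be split into many reverse searches, and we use this observation. Our additional difficulty is that a single simulation may have $\Omega(n^2)$ edges.

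**Stream lower bounds.** Bateni et al. [4] proved a linear lower bound for the related coverage problem. For reachability in a stream of edges, nearly quadratic bounds hold even in two passes [3]. They do not transfer to streams of actions with small $L$, as our upper bound shows.

Our lower bound uses the hidden-parity technique of Gavinsky et al. [6] and Verbin and Yu [16], together with the dense unions of induced matchings of Alon et al. [1]. Assadi et al. [2] combined these tools for the estimation of matching size. Lemmas 1 and 3 are variants of the known statements. The new part is their realization by a stream of actions, and the matching algorithm. We know of no earlier superlinear lower bound for seed selection from such a stream.

## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed graph on $n$ users. The stream consists of triples $(u,a,t)$, meaning that user $u$ performs action $a$ at time $t$, in nondecreasing order of time. Each user performs each action at most once. Actions and times are integers bounded by a fixed polynomial in $n$, of degree at least 6.

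Let $A_u$ be the set of actions of $u$. Let $A^\tau_{u2v}$ be the set of actions that $u$ and $v$ perform at times satisfying $0<t_v-t_u\le\tau$. The influence probability of an edge $e=(u,v)$ is

$$p_e=\frac{|A^\tau_{u2v}|}{|A_u\cup A_v|},$$

or 0 if the union is empty. Each user performs at most $L$ actions in any closed interval of length $\tau$. This parameter is called $\max(A,\tau)$ in [10].

**Seed selection.** Each edge $e$ is *live* independently with probability $p_e$. The *spread* $\sigma(S)$ is the expected number of users reachable from $S$ by live edges, including $S$ itself. Put $\mathrm{OPT}=\max_{|S|=k}\sigma(S)$. An *$\alpha$-approximation* outputs, with probability at least $2/3$, a set of $k$ users with spread at least $\mathrm{OPT}/\alpha$.

**Space.** We count the bits retained between stream updates. The graph is available read-only, and the computation after the stream is unrestricted. We assume that $n$ is sufficiently large. Logarithms are binary, and a tilde hides powers of $\log n$.

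**Min-wise hashing.** A *probe* is a random ordering of the actions. A user who *holds* it stores its own least action and the time of that action. Suppose $u$ and $v$ hold the same probe. The least action of $A_u\cup A_v$ is uniform in the union, and the stored data reveal who performed it and whether it propagated. Probes can be stored compactly.

FACT 1 (Indyk [8]). *There is a random ordering of the actions, described by $O(\log^2 n)$ bits, under which the least element of any fixed nonempty set is within total variation distance $n^{-10}$ of uniform.*

**Probabilistic tools.** We use the Bonami–Beckner inequality [12] and the standard Chernoff and Bernstein bounds.

FACT 2. *For $f:\{0,1\}^r\to\mathbb R$ and $0\le\rho\le1$, we have $\sum_J\rho^{|J|}\hat f(J)^2\le(\mathbb E|f|^{1+\rho})^{2/(1+\rho)}$.*

FACT 3. *If $\Sigma$ is a sum of independent variables in $[0,B]$ and $sB\ge6\,\mathbb E\Sigma$, then $\Pr[\Sigma\ge sB]\le2^{-s}$. The mean of $J$ independent Bernoulli$(q)$ variables differs from $q$ by more than $\sqrt{2q(1-q)\beta}+\beta$ with probability at most $2e^{-\beta J}$.*

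## 4. LOWER BOUND

The exponent $3/2$ has a simple source. Suppose a user performs $d$ actions, and each is copied by a different block of about $d$ followers. Every edge has probability about $1/d$, yet the user is likely to activate someone in any given block. The choice of blocks thus records $d$ bits that affect cascades. The blocks fit in the network as long as $d$ is at most about $\sqrt n$, and all users can share them.

THEOREM 1. *Let $\alpha,k\ge1$ satisfy $\gamma:=\alpha k^2\le n/\log^3n$, and put $\Lambda=\min\{\sqrt n,n/\gamma\}$. On the complete network with $\tau=1$, every one-pass $\alpha$-approximation for $k$ seeds uses*

1. *$\Omega\big(n^{3/2}/(\sqrt\gamma\log n)\big)$ bits, even if $L=1$;*
2. *at least $n\Lambda\,2^{-O(\sqrt{\log\Lambda})}/\log^2n$ bits, even if $L=1$;*
3. *$\Omega\big(n\min\{L,\,n/(\gamma\log^2n)\}\big)$ bits, for every $L\ge1$.*

For $k=1$ and $\alpha\le\sqrt n$, part 2 gives $n^{3/2-o(1)}$ bits. For $k=1$ and $\alpha=n/\log^{c+3}n$ with constant $c\ge0$, it gives $n\log^{c+1-o(1)}n$ bits.

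### 4.1 Hidden parities

A large gap in spread must involve many edges, and an algorithm could sample some of them. We therefore make the gap depend on parities of the recorded bits. The next lemma, proved in the Appendix, says that a short message hides these parities.

LEMMA 1. *Let $h=\lceil\log N\rceil+10$ and $r\ge\max\{400,8Nh\}$. Let $z\in\{0,1\}^{M\times r}$ be uniform, and let $\Pi$ be a function of $z$ with at most $Mr/400$ bits. Independently, choose a uniform row $j$ and a uniform sequence $T=(T_1,\dots,T_N)$ of disjoint $h$-subsets of $[r]$. Put $Z_c=\bigoplus_{i\in T_c}z_{ji}$. Replacing $Z$ by an independent uniform string changes the law of $(\Pi,j,T,Z)$ by at most $0.06$ in total variation.*

### 4.2 The stream

Throughout this section we use the parameters

$$b=\lceil150\alpha k\rceil,\quad N=2kb,\quad h=\lceil\log N\rceil+10,\quad r_*=8Nh,\quad \ell=\lceil72\ln n\rceil .$$

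A matching is *induced* if no other edge joins two of its vertices.

LEMMA 2. *Let $H$ be a bipartite graph with sides $X$ and $Y$, where $|X|\le n/8$ and every vertex of $X$ has degree at most $d$. Suppose its edges are partitioned into $M$ induced matchings of size $r\ge r_*$. On the complete network with $\tau=1$, an $\alpha$-approximation for $k$ seeds needs more than $Mr/400$ bits in each of these cases:*

*(a) $|Y|d\ell\le n/8$ and $L=1$;*

*(b) $rd\ell\le n/8$ and $L=d$.*

PROOF. We first prove (a). Alice generates the first part of a random stream and sends the memory $\Pi$ of the algorithm to Bob, who generates the rest. By averaging, we may fix the random bits of the algorithm.

Each action is performed simultaneously by one group of users, and one time unit later by a second, possibly empty, group. Consecutive actions start three time units apart. Hence $L=1$, and an action propagates only from its first group to its second.

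*Users.* Each $x\in X$ has two *leaders* $x^0,x^1$. Each $y\in Y$ has two *blocks* $B_y^0,B_y^1$ of $d\ell$ users each. This takes at most $n/2$ users. From the others we form $N$ groups of *fans*, each of size $\lfloor n/(2N)\rfloor\ge n/(4N)$.

*Alice's part.* Alice draws a uniform bit $z_{xy}$ for each edge of $H$. These bits form a matrix with one row per matching. For each $y\in Y$ and $i\in\{0,1\}$, she creates an action performed first by the leaders $x^{i\oplus z_{xy}}$, for all neighbors $x$ of $y$, and then by $B_y^i$. Thus $x^i$ influences $B_y^{i\oplus z_{xy}}$.

*Bob's input.* Draw $j$ and $T$ as in Lemma 1. The set $T_c$ specifies $h$ edges of matching $j$, which we call *chain* $c$. Arrange the chains into $2k$ *paths*, each consisting of $b$ consecutive chains. Choose one path $\nu$ uniformly and independently. Put $W_c=Z_c$ on path $\nu$ and $W_c=1-Z_c$ elsewhere. Bob receives only $(j,T,W)$.

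*Bob's part.* To *link* one group to another, Bob creates $d$ new actions performed by the first and then by the second. Let chain $c$ consist of $x_1y_1,\dots,x_hy_h$. Its *entry* is the leader $x_1^{W_c}$. Bob links

- $B_{y_s}^i$ to $x_{s+1}^i$, for all $s<h$ and $i\in\{0,1\}$;
- $B_{y_h}^0$ to the entry of the next chain on the same path, if there is one;
- the entry to the $c$th group of fans.

The *members* of the chain are its $2h$ leaders, the users of its $2h$ blocks, and its fans. The chains have disjoint member sets of equal size, so each has at most $n/N$ members. Finally, every user who belongs to no chain performs $n^4$ private actions.

*The probabilities.* A nonmember shares at most $d\le n$ actions with any other user, so all its edges have probability at most $n^{-3}$. The probability that any such edge is live is at most $1/n$. These edges therefore add at most 1 to any spread.

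Each member performs at most $3d$ actions. Between members, Alice's edges thus have probability at least $1/(6d)$ and Bob's have probability at least $1/6$. Since matching $j$ is induced, Alice's only edges between members lead from $x_s^i$ to $B_{y_s}^{i\oplus z_{x_sy_s}}$ within a chain. Following the edges from the entry of chain $c$, we arrive at $B_{y_h}^{W_c\oplus Z_c}$. This block is linked onward only on path $\nu$.

*The spreads.* Through members, a user outside path $\nu$ can reach at most its own chain and the next. A set $S$ of $k$ users with no member of path $\nu$ therefore has

$$\sigma(S)\le 2kn/N+1\le3kn/N.$$

Now start at the first entry of path $\nu$. Each step from a leader to the next has $d\ell$ edge-disjoint routes through a block, each live with probability at least $1/(36d)$. The step fails with probability at most $e^{-\ell/36}\le n^{-2}$. There are at most $n$ steps, so all $b$ entries are reached with probability at least $1/2$. The edges to the fans are independent of this event. Hence

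$$\mathrm{OPT}\ge\frac12\cdot b\cdot\frac n{4N}\cdot\frac16>\alpha\cdot\frac{3kn}N .$$

A correct output must therefore contain a member of path $\nu$.

Suppose the algorithm uses at most $Mr/400$ bits. Its output is a function of $(\Pi,j,T,W)$ and meets at most $k$ of the $2k$ paths. If $Z$ were an independent uniform string, this tuple would be independent of $\nu$, and the output would meet path $\nu$ with probability at most $1/2$. By Lemma 1, the true probability is at most $0.56<2/3$. This proves (a).

For (b), the leaders perform all of Alice's actions at time 0, which is allowed when $L=d$. Alice then sends the memory. Bob assigns blocks only to the at most $r$ vertices of $Y$ on his chains, and these blocks perform their actions at time 1. He continues from time 3 as before, and the analysis is unchanged. □

### 4.3 Choosing the graph

The following version of the construction of Alon et al. [1] is proved in the Appendix.

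LEMMA 3. *There is a constant $C$ with the following property, where $\kappa(d)=2^{C\sqrt{\log(2d)}}$. For every $d\ge1$, some bipartite graph with $d$ vertices per side has at least $d^2/\kappa(d)$ edges, partitioned into induced matchings of a common size $r_0\ge d/\kappa(d)$.*

PROOF (of Theorem 1). Note that $\ell r_*=O(\gamma\log^2n)$. Let $H_0$ have $d$ vertices per side and $e_0$ edges, partitioned into induced matchings of size $r_0$. Take $w=\lceil r_*/r_0\rceil$ disjoint copies and merge corresponding matchings. This gives induced matchings of size $r=wr_0\ge r_*$.

Next, replace the left side by $\lfloor n/(8wd)\rfloor$ clones, all attached to the same right side. Each clone has its own copy of every matching, and these copies are induced. If

$$wd^2\ell\le n/8, \tag{1}$$

then Lemma 2(a) applies with $Mr\ge ne_0/(16d)$.

For part 1, let $H_0$ be complete bipartite, with $r_0=1$ and $d=\lfloor\sqrt{n/(8\ell r_*)}\rfloor\ge1$. Then (1) holds and $Mr\ge nd/16$.

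For part 2, take $H_0$ from Lemma 3 with $d=\lfloor\Lambda/(C'\kappa(\Lambda)\log^2n)\rfloor$, for a large constant $C'$. We have $d\ge1$ because $\Lambda\ge\log^3n$. Since $wd^2\le d^2+r_*d\kappa(d)$, inequality (1) holds. We obtain $Mr\ge nd/(16\kappa(d))$, which is the claimed bound.

For part 3, put $d=\min\{L,\lfloor n/(8\ell r_*)\rfloor\}$. Let $H$ consist of $r_*\lfloor n/(8r_*)\rfloor$ disjoint stars, with centers in $X$ and $d$ leaves each. Its edges split into induced matchings of size $r_*$. Lemma 2(b) applies with $Mr\ge nd/16$. □

## 5. SUPERLINEAR SPACE

We now show that Theorem 1 is nearly tight. The summary does not use $G$, which is needed only after the stream.

THEOREM 2. *Let $n^{-1/2}\le\varepsilon\le1$. For every network and every $\tau$, there is a one-pass $(1+\varepsilon)$-approximation for $k$ seeds that retains*

$$\tilde O\big(\min\{\,nL+kn^{3/2}/\varepsilon^2,\ \ kn^2/\varepsilon^2\,\}\big)$$

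*bits. Its final computation may take exponential time.*

Together, the theorems give $\tilde\Theta(n\min\{n,\sqrt n+L\})$ bits for constant $k$ and constant $\alpha>1$. For constant $k$ and $\varepsilon$, and $L\le\sqrt n$, they give $n^{3/2\pm o(1)}$ bits throughout the range $1+\varepsilon\le\alpha\le\sqrt n$.

Errors in estimated probabilities can compound along a cascade, so we do not substitute estimates for the $p_e$. We instead factor $p_e=q_e\pi_e$, where

$$q_e=\frac{|A^\tau_{u2v}|}{\max\{|A_u|,|A_v|\}},\qquad \pi_e=\frac{\max\{|A_u|,|A_v|\}}{|A_u\cup A_v|}\ge\frac12 .$$

If the union is empty, we put $q_e=0$ and $\pi_e=1$. We store every $|A_u|$ exactly, and break ties in activity by user identifier. A probe held by $u$ and $v$ selects an action of the more active user with probability $\pi_e$. Given this event, the action propagated with probability $q_e$.

Put $K=\lceil\sqrt n\rceil$, $\lambda=\lceil12\log n\rceil$ and $\eta=\varepsilon/600\ge1/n$. We treat probes as perfectly random until the end of the section.

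### 5.1 Numerators

We combine two algorithms of [10]: min-wise samples for all users, and exact counters on a random $1/K$ fraction of the pairs. The counters correct the sampling error, as in the method of control variates. The corrected values may lie far outside $[0,1]$, but they can still be substituted into a multilinear polynomial.

LEMMA 4. *For every $R\ge1$, a one-pass summary of $\tilde O(nL+n^{3/2}(R+\eta^{-2}))$ bits yields a vector $\xi\in\mathbb R^{E\times[R]}$ with the following property. Let $f:\{0,1\}^{E\times[R]}\to[0,1]$ be fixed, let $F$ be its multilinear extension, and let the $\chi_{e,i}$ be independent Bernoulli$(q_e)$ variables. Then $|F(\xi)-\mathbb Ef(\chi)|\le5\eta$ with probability at least $0.95$.*

PROOF. Put $\beta=\eta^2/(98K)$ and $J=\lceil4\beta^{-1}\ln n\rceil$. All users hold the same $8J$ probes. For an edge with empty union, put $\hat q_e=0$. For any other edge, at least $J$ probes select an action of the more active user, except with probability $e^{-J}$. The first $J$ of them give an empirical mean $\bar q_e$. By Fact 3, with probability $1-O(n^{-2})$ all these edges satisfy

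$$|\bar q_e-q_e|\le\sqrt{2q_e(1-q_e)\beta}+\beta .$$

Put $\hat q_e=0$ if $\bar q_e\le4\beta$, put $\hat q_e=1$ if $\bar q_e\ge1-4\beta$, and put $\hat q_e=\bar q_e$ otherwise. We claim that

$$(\hat q_e-q_e)^2\le98\beta\,q_e(1-q_e). \tag{2}$$

By symmetry, assume $q_e\le1/2$. If $q_e\le\beta$, then $\hat q_e=0$ and the squared error is at most $\beta q_e$. Otherwise the error is at most $\sqrt{2q_e\beta}+5\beta\le7\sqrt{q_e\beta}$. This proves (2).

Before the stream, select each element of $V^2\times[R]$ independently with probability $1/K$, and let $I_{e,i}$ indicate selection. Abort if more than $100Rn^2/K$ elements are selected, which has probability at most $0.01$. A buffer of the last $\tau$ time units holds at most $nL$ triples. With it, we count $|A^\tau_{u2v}|$ exactly for every selected pair. Unless we abort, we can therefore compute

$$\xi_{e,i}=\hat q_e+K\,I_{e,i}\,(q_e-\hat q_e).$$

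Fix probes for which (2) holds. The $\xi_{e,i}$ are then independent, with mean $q_e$ and variance at most $\eta^2q_e(1-q_e)$. Expand $F$ in products of the centered variables $\xi_{e,i}-q_e$, with a coefficient $F_D$ for each $D\subseteq E\times[R]$. Distinct products are orthogonal, both for $\xi$ and for $\chi$. Hence $\mathbb EF(\xi)=F_\emptyset=\mathbb Ef(\chi)$, and

$$\operatorname{Var}F(\xi)=\sum_{D\ne\emptyset}F_D^2\prod_{(e,i)\in D}\operatorname{Var}\xi_{e,i}\le\eta^2\operatorname{Var}f(\chi)\le\eta^2/4 .$$

By Chebyshev's inequality, a deviation above $5\eta$ has probability at most $0.01$. □

### 5.2 Denominators

A buffer cannot count $|A_u\cup A_v|$, because two users may perform the same action far apart in time. We will draw each $\pi_e$-coin from a fresh probe. Breadth-first search may need $\Omega(n)$ coins at one vertex, while we can afford only about $\sqrt n$.

Algorithm 1 balances this load. Its input is a digraph whose arcs are *open* independently, each with probability at least $1/2$. The operation TEST reveals whether an arc is open, and deletes the arc if it is not. Only the first test of an arc draws a coin. Thus every test succeeds with conditional probability at least $1/2$. The algorithm postpones testing a pending arc until it has seen that the arc leads to the target set or to $K$ vertices. All choices follow a fixed order.

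```
Algorithm 1: BALANCED SEARCH
Input: digraph on V, root o, target set S
if o ∈ S then return yes
retire o and mark its outgoing arcs as pending
while some pending arc (x,y) has y unretired do       // one round
    U ← {y}
    while |U| < K and U ∩ S = ∅ and some arc (u,v)
          has u ∈ U, v ∉ U and v unretired do
        if TEST(u,v) then add v to U                  // inner test
    if |U| < K and U ∩ S = ∅ then
        retire U
    else if TEST(x,y) then                            // closing test
        if U ∩ S ≠ ∅ then return yes
        retire U and mark its outgoing arcs as pending
return no
```

A round *visits* the vertices of its set $U$. A vertex is *touched* if it is the root, is visited, or is the head of a tested arc. The algorithm reads the outgoing arcs of touched vertices only.

LEMMA 5. *Algorithm 1 has the following properties.*

*(a) It returns yes exactly when an open path leads from $o$ to $S$.*

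*(b) A vertex $v$ is touched with probability at most $4\Pr[\text{an open path leads from }o\text{ to }v]$.*

*(c) With probability $1-O(n^{-7})$, every vertex is the head of $O(\lambda^2)$ tests and the tail of $O(\lambda^2K)$ tests.*

PROOF. Two invariants hold between rounds. First, the tail of each pending arc is reachable from $o$ by arcs found open. Second, every open arc from a retired vertex to an unretired vertex is pending. The second invariant survives a round without a closing test because no arc then remains from $U$ to another unretired vertex. The other cases are immediate.

By the first invariant, the answer yes is correct. When the answer is no, the second invariant shows that no open arc leaves the retired set. This set contains $o$ and misses $S$, which proves (a).

For (b), consider the moment when $v\ne o$ is first about to be touched. There is a path from $o$ to $v$ on which at most two arcs have not been found open: the current pending arc and the arc about to be tested. Neither has been found closed. The path is therefore open with conditional probability at least $1/4$.

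For (c), consider the following sequences of tests:

- all inner tests;
- all closing tests;
- for each $v$, the inner tests with head $v$;
- for each $v$, the closing tests of rounds that visit $v$.

Membership in a sequence is determined before the result of the test is seen. Each round retires a vertex or deletes an arc, so there are $O(n^4)$ tests. The probability that some sequence contains $\lambda$ consecutive failures is thus $O(n^52^{-\lambda})=O(n^{-7})$. Assume that none does.

A round that visits $v$ retires it or ends the search, unless its closing test fails. So $v$ is visited in at most $\lambda$ rounds. It is therefore the head of at most $\lambda$ closing tests and at most $\lambda$ successful inner tests, and hence of at most $\lambda(\lambda+1)$ inner tests.

A round has fewer than $K$ successful inner tests, and so at most $\lambda K$ inner tests. Hence $v$ is the tail of at most $\lambda^2K$ inner tests. Finally, each successful closing test retires $K$ vertices or ends the search. There are at most $K+1$ such tests, and so at most $\lambda(K+2)$ closing tests in total. □

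### 5.3 Selecting the seeds

We share probes among users by rows and columns of a grid, as in Maekawa's quorum construction [11]. Lemma 5 ensures that no cell of the grid runs out.

PROOF (of Theorem 2). Fix a set $S$ of $k$ users and a guess $g$ with $\mathrm{OPT}\le g\le n$. We first estimate $\sigma(S)$ within $25\eta g$.

*An ideal experiment.* A *run* chooses a uniform root, keeps each edge $e$ independently with probability $q_e$, and reverses the kept edges. It then calls Algorithm 1, with the reversal of $e$ open with probability $\pi_e$. By Lemma 5(a), it returns yes with probability $\sigma(S)/n$.

Make $\theta=\lceil n/(g\eta^2)\rceil\le2n^3$ independent runs, and put

$$Q=\min\Big\{1,\ \frac n{g\theta}\cdot\#\{\text{runs that return yes}\}\Big\}.$$

Before truncation, this variable has mean $\sigma(S)/g\le1$ and variance at most $\eta^2$. Hence $\mathbb E|Q-\sigma(S)/g|\le\eta$.

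By Lemma 5(b), the expected number of runs that touch $v$ is at most $4\theta\sigma(\{v\})/n\le8\eta^{-2}$. Put $R=\lceil48\eta^{-2}\log n\rceil$. By Fact 3 and Lemma 5(c), there is a fixed $B=O(R\lambda^2)$ for which the following holds with probability $1-O(n^{-4})$. Every vertex is touched in at most $R$ runs and, over all runs, is the head of at most $B$ tests and the tail of at most $BK$ tests.

*Supplying the edges and coins.* Take an array $\chi$ as in Lemma 4. The $i$th run that touches $v$ reads the edges of $G$ entering $v$ from the entries $\chi_{e,i}$.

Choose independent uniform maps $\phi,\psi:V\to[K]$, and place $6\lambda B$ independent probes in each cell of a $K\times K$ grid. User $u$ holds the probes of row $\phi(u)$ and of column $\psi(u)$. This takes $\tilde O(n^{3/2}/\eta^2)$ bits in total. The coin for a search arc $(x,y)$ comes from the next unused probe of cell $(\phi(x),\psi(y))$, which both endpoints hold. If the array or a cell runs out, the experiment outputs 0.

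With an unlimited array and unlimited cells, this procedure has exactly the law of the ideal experiment, whatever $\phi$ and $\psi$ are. Its sequence of tests is then independent of $\phi$ and $\psi$. Fix a sequence that satisfies the bounds above. It has at most $nB\le BK^2$ tests.

The number of tests in a given row is a sum of independent terms, one per tail. Each term is at most $BK$, and the mean is at most $BK$. By Fact 3, the row receives at most $\lambda BK$ tests, except with probability $2^{-\lambda}$. Given such a $\phi$, the number of tests in a given cell is a sum of independent terms, one per head. Each term is at most $B$, and the mean is at most $\lambda B$. The cell thus receives at most $6\lambda B$ tests, except with probability $2^{-6\lambda}$. Altogether, something runs out with probability at most $1/n\le\eta$.

*Removing the array.* Let $\omega$ consist of the roots, the maps $\phi,\psi$ and the grid probes. Write $f_\omega(\chi)\in[0,1]$ for the output of the experiment. We have shown that

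$$\mathbb E_{\omega,\chi}\,|f_\omega(\chi)-\sigma(S)/g|\le2\eta .$$

By Markov's inequality, $|\mathbb E_\chi f_\omega(\chi)-\sigma(S)/g|\le20\eta$ with probability at least $0.9$ over $\omega$.

The algorithm never samples $\chi$. From the stored probes it can evaluate $f_\omega$ on every Boolean array, and so it can evaluate the multilinear extension $F_\omega$ anywhere. It returns $gF_\omega(\xi)$, where $\xi$ comes from an independent summary given by Lemma 4. With probability at least $0.85$, the result is within $25\eta g$ of $\sigma(S)$.

*Storing the probes.* Now draw each probe independently from the family of Fact 1. A grid probe is consulted at most once in the experiment, on a set determined beforehand. The probes of Lemma 4 are analyzed one edge at a time. The analysis involves $O(n^5)$ pairs of a probe and a set, so its probabilities and bounded expectations change by $O(n^{-5})$. The success probability remains above $0.8$.

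*Optimization.* Keep $O(k\log n)$ independent copies, sharing one buffer, and take medians. With probability at least $2/3$, the estimates are accurate for all $S$ and all guesses $g=n/2^i\ge\mathrm{OPT}$.

Start with $g=n$. If every estimate is below $g/3$, then $\mathrm{OPT}\le g/3+25\eta g\le g/2$, and we halve $g$. Since $\mathrm{OPT}\ge1$, this eventually stops, and we output the set with the largest estimate. At that point $\mathrm{OPT}\ge g/6$. The output has spread at least

$$\mathrm{OPT}-50\eta g\ge(1-\varepsilon/2)\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon).$$

This proves the first space bound.

For the second bound, give each ordered pair $R$ private probes in each copy. Let $\chi_{e,i}$ indicate that the action selected by the $i$th probe of $e$ propagated. These are independent Bernoulli$(p_e)$ variables. Run the same experiment directly on this array, with all arcs open. No buffer or grid is needed, and the space is $\tilde O(kn^2/\varepsilon^2)$. □

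## 6. CONCLUSION AND FUTURE WORK

Near-linear space suffices to learn the strong edges of a network in one pass. In the worst case, it supports seed selection only within a polylogarithmic factor of the trivial ratio. For one seed and $L\le\sqrt n$, the space exponent is $3/2$ for all ratios from a constant above 1 up to $\sqrt n$.

Several questions remain open. We do not know whether the space of Theorem 2 can be achieved in polynomial time. Our bounds do not match for ratios polynomially above $\sqrt n$, or for a large number of seeds. The dependence on the number of edges and the sliding-window model also remain to be studied.

## 8. APPENDIX

PROOF (of Lemma 1). The Fourier argument follows [6, 16]. Given $(\Pi,j)$, let $f$ be the density of row $j$ with respect to the uniform measure. The rows are independent, so their mutual informations with $\Pi$ sum to at most $Mr/400$. Thus $\mathbb E[f\log f]$ is at most $r/400$ on average over $(\Pi,j)$.

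Put $f'=f\cdot\mathbf 1[f\le2^{r/8}]$ and $\mu=1-\mathbb Ef'$. Since $f\log f\ge-1$ pointwise, we have $\mu r/8\le\mathbb E[f\log f]+1$. The average of $\mu$ is therefore at most $0.04$.

For $1\le s\le r/8$, apply Fact 2 with $\rho=8s/r$. Since $\mathbb E(f')^{1+\rho}\le2^{\rho r/8}=2^s$, we obtain

$$\sum_{|J|=s}\hat{f'}(J)^2\le\rho^{-s}4^s=\Big(\frac r{2s}\Big)^s\le2^{-s}\binom rs .$$

Let $g$ be the density on $\{0,1\}^N$ of the image of $f'$ under the parity map. For $I\subseteq[N]$, we have $\hat g(I)=\hat{f'}(\bigcup_{c\in I}T_c)$. This union is a uniform set of size $h|I|\le r/8$. By Parseval's identity,

$$\mathbb E_T\|g-(1-\mu)\|_2^2\le\sum_{I\ne\emptyset}2^{-h|I|}=(1+2^{-h})^N-1<0.001 .$$

Given $(\Pi,j,T)$, the distance of $Z$ from uniform is at most $\mu+\frac12\|g-(1-\mu)\|_1$. Its average is at most $0.04+\frac12\sqrt{0.001}<0.06$. □

PROOF (of Lemma 3). We use the geometric idea of [1]. Put $D=\lceil\sqrt{\log(2d)}\rceil$ and $P=\lfloor d^{1/D}\rfloor$. Then $P\le2^D$ and $d2^{-D}\le P^D\le d$. Let both sides be $[P]^D$, padded with isolated vertices to size $d$.

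Euclidean distances between these points take at most $DP^2$ values. Join $x$ and $y$ when their distance is the most frequent value. This gives $e_1\ge d^2/(D2^{4D})$ edges.

Group the edges by the vector $x+y$. There are at most $2^Dd$ groups. All endpoints in a group lie on a sphere centered at $(x+y)/2$ whose diameter is the edge length. Two points of this sphere at that distance are antipodal, so each group is an induced matching.

Put $r_0=\lceil e_1/(2^{D+1}d)\rceil$. Cut each group into pieces of size $r_0$, and delete the remaining edges. At most $(r_0-1)2^Dd<e_1/2$ edges are deleted, and the pieces are still induced. Both claimed bounds follow for a sufficiently large constant $C$. □
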